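\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\bbe}{\mathbb{E}}
\newcommand{\bbr}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Diag}{\mathrm{Diag}}

\title{Policy Mirror Level Methods for Reinforcement Learning:\\
Discount-Free Linear Convergence and Square-Root Evaluation Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

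\begin{abstract}
We introduce a policy mirror level (PML) method for reinforcement learning (RL) problems with arbitrary closed convex regularizers. For these problems, Lan proved that policy mirror descent converges linearly at a rate governed by the discount factor $\gamma$, which amounts to $\cO((1-\gamma)^{-1}\log(1/\epsilon))$ policy evaluations for accuracy $\epsilon$. We show that, after a logarithmic number of initial steps, the PML method converges at the rate $(15/16)^k$ for every $\gamma$, and that it needs
$\tilde\cO\{\sqrt{|\cS||\cA|}\,\log(1/((1-\gamma)\epsilon))\}$
evaluations in total. Here an evaluation solves the linear Bellman equation of the current policy, or its transpose, for one right-hand side. No mixing, coverage or smoothness condition is imposed, and the bound survives evaluation errors of inverse polynomial size. For a bounded number of actions, this appears to be the first evaluation complexity that is both logarithmic in $1/(1-\gamma)$ and sublinear in the number of states. The proof rests on a decay estimate for the singular values of a sensitivity matrix, which holds in every Markov decision process.
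\end{abstract}

\section{Introduction}\label{sec:intro}
This paper concerns the number of policy evaluations needed to solve a regularized RL problem. We are given a Markov decision process with a set $\cS$ of $n$ states, a set $\cA$ of $m\ge2$ actions, transition probabilities $\cP(s'|s,a)$, costs $c(s,a)$ and a discount factor $\gamma\in(0,1)$. We put $N:=nm$. Following Lan~\cite{Lan}, the value functions of a policy $\pi$ are
\begin{align*}
Q^\pi(s,a)&:=\bbe\Big[\textstyle\sum_{t\ge0}\gamma^t[c(s_t,a_t)+h^\pi(s_t)]\ \Big|\ s_0=s,\ a_0=a\Big],\\
V^\pi(s)&:=\langle Q^\pi(s,\cdot),\pi(\cdot|s)\rangle,
\end{align*}
where the actions after time $0$ are drawn from $\pi$. The regularizer $h^\pi(s)$ is a known closed convex function of $\pi(\cdot|s)$. It may be nonsmooth and may take the value $+\infty$, but it is finite at the uniform policy $\pi_0$. We call $\pi$ feasible if $h^\pi(s)$ is finite for all $s$. We let $\mu\ge0$ be a modulus of strong convexity of $h$ relative to the Kullback--Leibler (KL) divergence (see Subsection~\ref{sec:notation}).

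Some policy $\pi^*$ minimizes $V^\pi(s)$ at all states at once. With $\rho$ the uniform distribution on $\cS$, it solves
\begin{equation}\label{eq:problem}
\min_\pi\ \{f(\pi):=\langle\rho,V^\pi\rangle\}.
\end{equation}

Lan~\cite[Theorem 1]{Lan} showed that, when $\mu>0$ and the stepsize is large enough, policy mirror descent (PMD) drives the average of
\begin{equation}\label{eq:error}
V^{\pi_k}(s)-V^{\pi^*}(s)+\tfrac{\mu}{1-\gamma}D_{\pi_k}^{\pi^*}(s)
\end{equation}
under the stationary distribution of $\pi^*$ to zero at the rate $\gamma^k$. For $\mu=0$ he obtained the same order of complexity for the value gap by evaluating policies under perturbed costs. In both cases $\cO((1-\gamma)^{-1}\log(1/\epsilon))$ evaluations are used.

Linear rates are now known for entropy regularization~\cite{Cen}, for general mirror maps~\cite{Zhan,Xiao}, at every state~\cite{Johnson,JuLan}, and for methods with one-step value updates~\cite{JiaLan,Chen}. In the worst case, all these global bounds grow at least linearly in $1/(1-\gamma)$. This is not an artifact of the analysis. Johnson, Pike-Burke and Rebeschini~\cite[Theorem 4.2]{Johnson} give an instance and an initial policy for which PMD, with any stepsizes, retains a fraction $\gamma^k/2$ of its initial error for all $k<(n-1)/2$. Policy iteration can even take exponentially many steps when $\gamma$ is part of the input~\cite{Hollanders,ZhongYe}.

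A logarithmic dependence on $1/(1-\gamma)$ is available through convex programming. For $h=0$, interior point methods take $\tilde\cO(\sqrt N)$ or $\tilde\cO(\sqrt n)$ steps per digit of accuracy~\cite{Renegar,LeeSidford}; see also~\cite{Ye}. Each step, however, solves a weighted least squares problem in the whole transition table, and this is not a policy evaluation. Cutting plane methods need $\tilde\cO(n)$ separation steps per digit~\cite{Vaidya}. One can also recover $\cP$ from $n$ evaluations with unit cost vectors and then solve the problem directly. We know of no earlier bound that is logarithmic in $1/(1-\gamma)$ and uses $o(n)$ evaluations, even for $m=2$.

We first say precisely what is counted. Let $\cG^\pi$ be the $N\times N$ matrix that maps a cost vector to its action-value function under $\pi$, so that $Q^\pi=\cG^\pi(c+h^\pi)$. An \emph{evaluation} of $\pi$ returns $\cG^\pi r$ or $(\cG^\pi)^Tr$ for one vector $r$. The first is an action-value function. The second is the discounted visitation measure of $\pi$ from the initial measure $r$, which is the other ingredient of the policy gradient~\cite[Lemma 1]{Lan}. Both come from one linear solve with the same matrix, up to transposition. Our methods have no other access to $\cP$.

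We make the following contributions. Firstly, we present the PML method and show that it converges at the rate $(15/16)^k$ for the whole problem class of~\cite{Lan}, including $\mu=0$. It makes \eqref{eq:error} at most $\epsilon\in(0,1)$ at every state within
\begin{equation}\label{eq:main}
\cO\Big(\sqrt N\,\log^2N\,\log\frac{N[1+f(\pi_0)-f(\pi^*)]}{(1-\gamma)\epsilon}\Big)
\end{equation}
evaluations, which involve only logarithmically many distinct policies. By running whichever of PMD and PML has the smaller bound, one replaces the factor $1/(1-\gamma)$ in Lan's theorem with $\min\{1/(1-\gamma),\sqrt N\}$, up to logarithms.

Secondly, we prove that the matrix describing how visitation measures respond to a change of policy has singular values of order $1/i$, under every weighting of its rows and columns by probability vectors. We then show that matrix games with this property can be solved to accuracy $1/N$ with $\tilde\cO(\sqrt N)$ matrix-vector products.

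Thirdly, we show that the rate and the evaluation count persist under errors of inverse polynomial size. The result therefore does not depend on extracting many digits from a single exact answer.

These gains have a price. The PML method uses visitation measures, which PMD does not. Its auxiliary convex problems couple the states and cost more than a PMD step. We assume that they are solved exactly, and we claim no improvement in arithmetic or sampling complexity. When $m\ge n$, recovering the model takes fewer evaluations than \eqref{eq:main}.

Several ideas come from earlier work. The outer step mixes policies in the manner of conservative policy iteration~\cite{KakadeLangford}, and it controls a coverage ratio of the kind used for exploration in~\cite{Amortila}. The inner solver is a non-Euclidean level method~\cite{LNN,BenTal}. The principle that each step of a game solver either advances or improves a low-rank model of the matrix is due to Karmarkar, O'Carroll and Sidford~\cite{KOS1,KOS2}, who solve general matrix games with $\tilde\cO(\epsilon^{-2/3})$ products. We use their principle together with Wedderburn's rank reduction~\cite{Chu} and the Rademacher--Menshov dyadic argument. Stopping a random walk at randomly chosen terminals is a device from dynamic graph algorithms~\cite{Durfee,GLP}.

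The paper proceeds as follows. Section~\ref{sec:sens} studies visitation measures and their sensitivity. Sections~\ref{sec:det} and~\ref{sec:stoch} treat the PML method with exact and with noisy evaluations. Section~\ref{sec:sub} shows how to solve its subproblems, and Section~\ref{sec:concl} concludes.

\subsection{Notation and terminology}\label{sec:notation}
Let $\omega(p):=\sum_ap(a)\log p(a)$ and $D_{\pi'}^\pi(s):=\sum_a\pi(a|s)\log\frac{\pi(a|s)}{\pi'(a|s)}$. Strong convexity with modulus $\mu$ means that $p\mapsto h^p(s)-\mu\omega(p)$ is convex on the simplex. We write
\[
H:=1/(1-\gamma),\qquad k_0:=\lceil\log_2H\rceil .
\]
The state transition matrix of $\pi$ is $\cP^\pi$, and $G^\pi:=(I-\gamma\cP^\pi)^{-1}$. The matrix $B\in\bbr^{N\times n}$ is defined by
\[
(Bv)(s,a):=v(s)-\gamma\textstyle\sum_{s'}\cP(s'|s,a)v(s').
\]
Inequalities, quotients, square roots and maxima of vectors are taken entrywise, and $\circ$ is the entrywise product. We write $\one$ for a vector of ones and $\sigma_i(X)$ for the $i$-th largest singular value of $X$. The constants in $\cO(\cdot)$ are absolute.

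We use Sion's minimax theorem~\cite{Sion} in the following form. If a real function on a product of two compact convex sets is convex and lower semicontinuous in its first argument, and concave and upper semicontinuous in its second, then its min-max and max-min values coincide and are attained.

\section{Visitation Measures and Their Sensitivity}\label{sec:sens}
In this section $\rho$ may be any positive vector in $\bbr^n$. The visitation measure of $\pi$ from $\rho$ is given by
\[
x_\cS:=(G^\pi)^T\rho,\qquad x(s,a):=x_\cS(s)\pi(a|s).
\]
Thus $x_\cS\ge\rho$ and $\|x\|_1=H\|\rho\|_1$. For every $v\in\bbr^n$, the matrix $B^T$ maps the vector with entries $v(s)\pi(a|s)$ to $(I-\gamma\cP^\pi)^Tv$. Hence a vector $x\ge0$ is a visitation measure from $\rho$ exactly when $B^Tx=\rho$, and its policy is $\pi(\cdot|s)\propto x(s,\cdot)$.

For a feasible policy $\pi$, let
\[
\psi^\pi(s,p):=\langle Q^\pi(s,\cdot),p-\pi(\cdot|s)\rangle+h^p(s)-h^\pi(s).
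\]
The performance difference lemma (\cite[Lemma 2]{Lan}, after~\cite{KakadeLangford}) states that, for feasible $\pi'$,
\begin{equation}\label{eq:pdl}
V^{\pi'}(s)-V^\pi(s)=\textstyle\sum_{s'}G^{\pi'}(s,s')\,\psi^\pi(s',\pi'(\cdot|s')).
\end{equation}
We extend $\psi^\pi(s,\cdot)$ to $\bbr^m_+$ by positive homogeneity, with value $0$ at the origin. The extension is closed and convex.

Fix a feasible policy $\pi>0$ with visitation measure $x$. Its \emph{gain function} on $\bbr_+^N$ and its \emph{sensitivity matrix} are
\begin{equation}\label{eq:gM}
g(u):=-\textstyle\sum_s\psi^\pi\big(s,x(s,\cdot)\circ u(s,\cdot)\big),\qquad
M:=\Diag(x)\,B\,G^\pi\,\Diag(x_\cS)^{-1}.
\end{equation}
The function $g$ is concave, upper semicontinuous and positively homogeneous. In particular it is superadditive.

Given $x$, one evaluation determines $g$. A product with $M$ or $M^T$ also takes one evaluation. Indeed, if $(Jv)(s,a):=v(s)$ and $(\Pi q)(s):=\langle q(s,\cdot),\pi(\cdot|s)\rangle$, then the Bellman equation for a cost that depends only on the state gives
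\begin{equation}\label{eq:product}
BG^\pi=J+(J\Pi-I)\,\cG^\pi J .
\end{equation}
From the definitions and $\psi^\pi(s,\pi(\cdot|s))=0$ we also have
\begin{equation}\label{eq:ident}
B^T(x\circ u)=(I-\gamma\cP^\pi)^T(x_\cS\circ M^Tu),\qquad M^TJ=I,\qquad g(Jv)=0\ \text{ for } v\ge0 .
\end{equation}

The next lemma describes all other policies in terms of $g$ and $M$.

\begin{lemma}\label{lem:flow}
(a) If $x'$ is the visitation measure of a feasible policy $\pi'$, then $M^T(x'/x)=\one$ and $g(x'/x)=\langle\rho,V^\pi-V^{\pi'}\rangle$.

(b) Suppose that $u\ge0$, $M^Tu\le3\cdot\one$ and $g(u)>-\infty$. Then
\[
x^+:=x\circ\big[\one+\tfrac14(u-JM^Tu)\big]
\]
is the visitation measure of a feasible policy $\pi^+$. Moreover, $x^+\ge x\circ(\one+u)/4$ and $\langle\rho,V^\pi-V^{\pi^+}\rangle\ge g(u)/4$.
\end{lemma}

\begin{proof}
Part (a) follows from $(G^\pi)^TB^Tx'=(G^\pi)^T\rho=x_\cS$ and from \eqref{eq:pdl}. For (b), write $x^+/x=u/4+Jv$ with $v:=\one-M^Tu/4\ge\one/4$. This gives the lower bound on $x^+$. By \eqref{eq:ident} we have $M^T(x^+/x)=\one$, and hence $B^Tx^+=\rho$. Superadditivity gives $g(x^+/x)\ge g(u)/4>-\infty$. So $\pi^+$ is feasible, and (a) yields the last claim.
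\end{proof}

We now study $M$ by stopping the chain $\cP^\pi$ on a set $T\subseteq\cS$. Let $t_T:=\min\{t\ge0:s_t\in T\}$ and
\[
G_T(i,j):=\bbe\big[\textstyle\sum_{t<t_T}\gamma^t1\{s_t=j\}\mid s_0=i\big].
\]
Define $M_T$ as in \eqref{eq:gM}, with $G_T$ in place of $G^\pi$. By the strong Markov property, each row of $G^\pi-G_T$ is a combination of the rows of $G^\pi$ indexed by $T$. Therefore
\begin{equation}\label{eq:rank}
\mathrm{rank}(M-M_T)\le|T|.
\end{equation}
For $s\in T$ and $j\in\cS$, put
\[
\ell_T(s,j):=\frac{x_\cS(s)}{x_\cS(j)}\big[1\{s=j\}+\gamma(\cP^\pi G_T)(s,j)\big].
\]
This is the fraction of the discounted visits to $j$ at which the most recent visit to $T$ was at $s$. Splitting the visits to $j$ according to that most recent visit gives
\begin{equation}\label{eq:last}
\sum_{s\in T}\ell_T(s,j)=1-\frac{(G_T^T\rho)(j)}{x_\cS(j)}\le1 .
\end{equation}

\begin{lemma}\label{lem:rows}
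For all $T\subseteq\cS$ and $s,j\in\cS$, we have $\sum_aM_T((s,a),j)^2\le2\,\ell_{T\cup\{s\}}(s,j)$.
\end{lemma}

\begin{proof}
Write $T':=T\cup\{s\}$, $\ell:=\ell_{T'}(s,j)$ and $v:=G_T(\cdot,j)$. Since $v$ vanishes on $T$, the strong Markov property at $t_{T'}$ gives
\[
v(i)=G_{T'}(i,j)+\chi(i)v(s),\qquad
\chi(i):=\bbe[\gamma^{t_{T'}}1\{s_{t_{T'}}=s\}\mid s_0=i]\in[0,1].
\]
Hence $M_T((s,a),j)=\alpha_a-\beta_a$, where
\[
\alpha_a:=\frac{x(s,a)}{x_\cS(j)}\,v(s)\Big[1-\gamma\sum_i\cP(i|s,a)\chi(i)\Big],\qquad
\beta_a:=\frac{x(s,a)}{x_\cS(j)}\,\gamma\sum_i\cP(i|s,a)G_{T'}(i,j).
\]
Both are nonnegative, and $\sum_a\beta_a=\ell-1\{s=j\}$. If $s\in T$, then $\alpha=0$. If $s\notin T$, then $v(s)-\gamma(\cP^\pi v)(s)=1\{s=j\}$. In that case $\sum_a(\alpha_a-\beta_a)=1\{s=j\}$, and so $\sum_a\alpha_a=\ell$. In both cases
\[
\textstyle\sum_a(\alpha_a-\beta_a)^2\le\|\alpha\|_1^2+\|\beta\|_1^2\le2\ell^2\le2\ell,
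\]
where the last step uses \eqref{eq:last}.
\end{proof}

We can now prove the structural property behind our complexity bound. It does not involve $\gamma$.

\begin{lemma}\label{lem:sv}
For all $p\in\bbr_+^N$, $q\in\bbr_+^n$ and $1\le i\le n$, the inequality
\begin{equation}\label{eq:sv}
\sigma_i\big(\Diag(\sqrt p)\,M\,\Diag(\sqrt q)\big)\le\frac{C_0\sqrt{\|p\|_1\|q\|_1}}{i}
\end{equation}
holds with $C_0=14$.
\end{lemma}

\begin{proof}
We may assume $\|p\|_1=\|q\|_1=1$. Let $X$ be the matrix in \eqref{eq:sv}. Lemma~\ref{lem:rows} with $T=\emptyset$ gives $\|X\|_F\le\sqrt2$, which settles the case $i\le3$. For $i\ge4$, let $k:=\lfloor i/4\rfloor$, so that $k\ge i/7$.

Obtain $p'$ from $p$ by setting to zero the entries larger than $1/k$. There are fewer than $k$ of them. Form a random set $T$ by including each state $s$ independently with probability $r_s:=k\max_ap'(s,a)\le1$. Then $\bbe|T|\le k$. By Lemma~\ref{lem:rows}, the matrix $X_T:=\Diag(\sqrt{p'})M_T\Diag(\sqrt q)$ satisfies
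\[
\|X_T\|_F^2\le\tfrac2k\textstyle\sum_jq(j)\sum_sr_s\,\ell_{T\cup\{s\}}(s,j).
\]
The set $T\cup\{s\}$ is independent of the event $s\in T$. Thus
\[
r_s\,\bbe[\ell_{T\cup\{s\}}(s,j)]=\bbe[1\{s\in T\}\,\ell_T(s,j)],
\]
and \eqref{eq:last} yields $\bbe\|X_T\|_F^2\le2/k$.

Consequently some $T$ satisfies $|T|/k+k\|X_T\|_F^2/2\le2$. For this set, $|T|\le2k$ and $\|X_T\|_F^2\le4/k$. By \eqref{eq:rank} and the choice of $p'$, the rank of $X-X_T$ is at most $3k$. It follows that
\[
\sigma_i(X)\le\sigma_{4k}(X)\le\sigma_k(X_T)\le\|X_T\|_F/\sqrt k\le2/k\le14/i .\qedhere
\]
\end{proof}

\section{Deterministic Policy Mirror Level Method}\label{sec:det}
In this section we describe the PML method and prove its convergence with exact evaluations. From here on $\rho$ is again uniform.

\subsection{The subproblem}
By Lemma~\ref{lem:flow}, the ratio $u$ between the optimal and the current visitation measures satisfies $M^Tu=\one$, and its gain is the whole optimality gap. We look for a vector that nearly meets this constraint and obtains a constant fraction of that gain. We also want it to be large wherever a competing vector is large, so that the next policy covers $\pi^*$ well.

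The definitions below make sense for any $M\in\bbr^{N\times n}$, any $\tau>0$, and any concave upper semicontinuous $g:\bbr_+^N\to\bbr\cup\{-\infty\}$ with $g(0)\ge0$. Let $Z:=\cU\times\cY$, where
\[
\cU:=\{u\in\bbr_+^N:\|u\|_1\le32N,\ g(u)\ge0\},\qquad
\cY:=\{y\in\bbr_+^n:\|y\|_1\le1\}.
\]
For $z=(u,y)$ and $z'=(u',y')$ in $Z$, define
\begin{align}
\varphi(u',u)&:=\frac1{2N}\sum_{s,a}\frac{1+u(s,a)}{1+u'(s,a)}+\frac{\tau+g(u)}{2[\tau+g(u')]}-1,\label{eq:varphi}\\
L(u,y)&:=\langle M^Tu-\one,y\rangle,\nonumber\\
\Psi(z',z)&:=\varphi(u',u)+L(u',y)-L(u,y').\label{eq:Psi}
\end{align}
The set $Z$ is compact and convex. The function $\Psi$ is convex and lower semicontinuous in $z'$, concave and upper semicontinuous in $z$, and zero when $z'=z$. We call $\bar z\in Z$ a \emph{$\theta$-solution} for $(M,g,\tau)$ if $\Psi(\bar z,z)\le\theta$ for all $z\in Z$.

\begin{lemma}\label{lem:sol}
Let $(\bar u,\bar y)$ be a $1$-solution. Then $M^T\bar u\le3\cdot\one$, and every $u\in\cU$ with $M^Tu\le\one$ satisfies
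\begin{equation}\label{eq:sol}
\|u/(\one+\bar u)\|_1\le4N\qquad\text{and}\qquad g(\bar u)\ge\tfrac14[g(u)-3\tau].
\end{equation}
\end{lemma}

\begin{proof}
For such $u$ we have $L(u,\bar y)\le0$. Hence $\varphi(\bar u,u)+L(\bar u,y)\le1$ for all $y\in\cY$. Taking $u=0$ and $y$ a coordinate vector, and using $\varphi\ge-1$, gives the first claim. Taking $y=0$ shows that each of the two positive terms in \eqref{eq:varphi} is at most $2$, which implies \eqref{eq:sol}.
\end{proof}

The cost of finding such a point is given by the following result, proved in Section~\ref{sec:sub}.

\begin{proposition}\label{prop:level}
Suppose that $M$ satisfies \eqref{eq:sv} with $C_0=15$ for all $p$, $q$ and $i$. Given $g$ and $\tau$, Algorithm~\ref{alg:level} finds a $\frac12$-solution $(\bar u,\bar y)$, together with $M^T\bar u$, using $\cO(\sqrt N\log^2N)$ products with $M$ and $M^T$.
\end{proposition}

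\subsection{Basic PML method}
Each iteration of Algorithm~\ref{alg:pml} solves one subproblem and then rescales the visitation measure.

\begin{algorithm}[H]
\caption{The policy mirror level (PML) method}\label{alg:pml}
\begin{algorithmic}
\State {\bf Input:} the uniform policy $\pi_0$ and the parameters $\tau_k=2^{-k}$.
\State Evaluate the visitation measure $x_0$ of $\pi_0$.
\For{$k=0,1,\ldots$}
\State Evaluate $Q^{\pi_k}$, and let $g$ and $M$ be given by \eqref{eq:gM} with $(\pi,x)=(\pi_k,x_k)$.
\State Use Algorithm~\ref{alg:level} to find a $\frac12$-solution $(\bar u,\bar y)$ for $(M,g,\tau_k)$, and set
\begin{equation}\label{eq:update}
x_{k+1}=x_k\circ\big[\one+\tfrac14(\bar u-JM^T\bar u)\big],\qquad\pi_{k+1}(\cdot|s)\propto x_{k+1}(s,\cdot).
\end{equation}
\EndFor
\end{algorithmic}
\end{algorithm}

By Lemmas~\ref{lem:flow}(b) and~\ref{lem:sol}, every $\pi_k$ is positive and feasible, and $x_k$ is its visitation measure. Let $x^*$ be the visitation measure of $\pi^*$. We track the optimality gap and the coverage ratio,
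\[
e_k:=f(\pi_k)-f(\pi^*),\qquad\kappa_k:=\|x^*/x_k\|_1 .
\]

\begin{lemma}\label{lem:step}
Let $\lambda_k:=\min\{1,32N/\kappa_k\}$. For every $k\ge0$,
\[
\kappa_{k+1}\le\max\{16N,\kappa_k/2\},\qquad
e_{k+1}\le e_k-\tfrac1{16}\max\{0,\lambda_ke_k-3\tau_k\}.
\]
\end{lemma}

\begin{proof}
Put $u:=\lambda_kx^*/x_k$. Then $\|u\|_1\le32N$. Lemma~\ref{lem:flow}(a) gives $M^Tu=\lambda_k\one\le\one$ and $g(u)=\lambda_ke_k\ge0$, so \eqref{eq:sol} applies to $u$. By Lemma~\ref{lem:flow}(b),
\[
\kappa_{k+1}\le\tfrac4{\lambda_k}\|u/(\one+\bar u)\|_1\le\tfrac{16N}{\lambda_k}=\max\{16N,\kappa_k/2\}.
\]
The same lemma gives $e_k-e_{k+1}\ge g(\bar u)/4$. The second claim now follows from \eqref{eq:sol} and $g(\bar u)\ge0$.
\end{proof}

This recursion leads to our main result.

\begin{theorem}\label{thm:main}
In the PML method, $f(\pi_k)$ is nonincreasing, and
\begin{equation}\label{eq:rate}
f(\pi_k)-f(\pi^*)\le\big(\tfrac{15}{16}\big)^{k-k_0}\,[f(\pi_0)-f(\pi^*)+1]\qquad\text{for all }k\ge k_0 .
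\end{equation}
Iteration $k$ uses $\cO(\sqrt N\log^2N)$ evaluations, all of the policy $\pi_k$.
\end{theorem}

\begin{proof}
Monotonicity follows from Lemma~\ref{lem:step}. Since $x_0\ge\one/N$ and $\|x^*\|_1=H$, we have $\kappa_0\le NH$. The same lemma then gives $\kappa_k\le16N$ and $\lambda_k=1$ for all $k\ge k_0$. For these $k$,
\[
e_{k+1}+\tau_{k+1}\le\tfrac{15}{16}e_k+\big(\tfrac3{16}+\tfrac12\big)\tau_k\le\tfrac{15}{16}(e_k+\tau_k).
\]
As $e_{k_0}+\tau_{k_0}\le e_0+1$, this proves \eqref{eq:rate}. The number of evaluations follows from Lemma~\ref{lem:sv}, Proposition~\ref{prop:level} and \eqref{eq:product}.
\end{proof}

The error measure of~\cite{Lan} converges at the same rate, and it does so at every state.

\begin{corollary}\label{cor:main}
For all $k\ge k_0$ and $s\in\cS$,
\[
V^{\pi_k}(s)-V^{\pi^*}(s)+\tfrac\mu{1-\gamma}D_{\pi_k}^{\pi^*}(s)\le65\,n^2NH^2\,[f(\pi_k)-f(\pi^*)].
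\]
Hence the left-hand side is at most $\epsilon$ at all states within the number of evaluations in \eqref{eq:main}.
\end{corollary}

\begin{proof}
Write $p:=\pi_k(\cdot|s)$, $p^*:=\pi^*(\cdot|s)$ and $\psi:=\psi^{\pi^*}(s,\cdot)$. Bellman's optimality condition gives $\psi^{\pi^*}\ge0$. So by \eqref{eq:pdl},
\[
\psi(p)\le V^{\pi_k}(s)-V^{\pi^*}(s)\le ne_k .
\]
All state visitation measures have entries in $[1/n,H]$, and $\kappa_k\le16N$. Hence $p^*\le\Lambda p$ with $\Lambda:=16nNH$.

Let $\chi^2:=\sum_a(p^*(a)-p(a))^2/p(a)$, which is at least $D_{\pi_k}^{\pi^*}(s)$. Between $p(a)$ and $p^*(a)$, the second derivative of $t\log t$ is at least $1/(\Lambda p(a))$. Since $\psi-\mu\omega$ is convex and $\psi(p^*)=0$, we obtain
\[
0\le\psi\big(\tfrac{p+p^*}2\big)\le\tfrac12\psi(p)-\tfrac{\mu}{8\Lambda}\chi^2 .
\]
Thus $\mu D_{\pi_k}^{\pi^*}(s)\le4\Lambda ne_k$, and the result follows from Theorem~\ref{thm:main}.
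\end{proof}

For example, let $m=2$, let $c$ and $h^\pi$ be bounded by constants, and let $H\ge n$ and $1/\epsilon$ be polynomial in $n$. The PMD bounds, cutting plane methods and model recovery all call for at least order $n$ evaluations. Corollary~\ref{cor:main} calls for $\cO(\sqrt n\log^3n)$.

\section{Stochastic Policy Mirror Level Method}\label{sec:stoch}
In RL, evaluations are estimated from samples. In this section we suppose that every evaluation in iteration $k$ is returned with an error of at most $\varsigma_k$ in the norm $\|\cdot\|_\infty$. The evaluation of $x_0$ is counted in iteration $0$. The errors may be biased and may depend on the past.

We first observe that noisy products can be made exact for a nearby matrix.

\begin{lemma}\label{lem:consistent}
Suppose that products of $M$ and $M^T$ with unit vectors are available with Euclidean error at most $\beta$. Then any adaptive sequence of product requests can be answered, with at most one noisy product each, so that at all times the answers given so far are exact for a single matrix $M+E$ with $\|E\|_2\le2N\beta$.
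\end{lemma}

\begin{proof}
We maintain matrices $U$ and $Y$ with orthonormal columns such that $U^T(M+E)$ and $(M+E)Y$ are known, and $(I-UU^T)E(I-YY^T)=0$. Initially $U$ and $Y$ are empty and $E=0$.

A product on the right with a vector in the range of $Y$ is already known. For any other vector, let $y$ be its normalized component orthogonal to that range, and obtain an estimate $v$ of $My$. Add $(I-UU^T)(v-My)y^T$ to $E$. This leaves $U^TE$ and $EY$ unchanged, and it makes
\[
(M+E)y=UU^T(M+E)y+(I-UU^T)v
\]
a known vector. Now append $y$ to $Y$. Products on the left are treated symmetrically. There are at most $N+n\le2N$ updates of $E$, each of norm at most $\beta$.
\end{proof}

The stochastic PML method is Algorithm~\ref{alg:pml} with three changes.
\begin{itemize}
\item[(i)] We set $x_0(s,a)=\hat x_\cS(s)/m$, where $\hat x_\cS$ is the state marginal of the estimated visitation measure of $\pi_0$.
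\item[(ii)] We replace $g$ with $\tilde g:=\hat g+\tau_k/8$, where $\hat g$ is formed from $x_k$ and the estimate of $Q^{\pi_k}$.
\item[(iii)] All products in iteration $k$, including the one in \eqref{eq:update}, are supplied by Lemma~\ref{lem:consistent}.
\end{itemize}

\begin{theorem}\label{thm:stoch}
If $\varsigma_k\le2^{-k-10}(1-\gamma)^2N^{-5}$ for all $k\ge0$, then the stochastic PML method satisfies
\[
f(\pi_k)-f(\pi^*)\le2\big(\tfrac{15}{16}\big)^{k-k_0}[f(\pi_0)-f(\pi^*)+1]\qquad\text{for all }k\ge k_0,
\]
and each iteration uses $\cO(\sqrt N\log^2N)$ evaluations.
\end{theorem}

\begin{proof}
Let $\rho_k:=B^Tx_k$ and $\theta_k:=2^{-k-4}$. We have $x_0>0$ and $\|\rho_0-\rho\|_1\le2N\varsigma_0$, so $|\rho_0-\rho|\le\rho/16$. We show by induction that $x_{k+1}>0$, that $\pi_{k+1}$ is feasible, and that
\begin{equation}\label{eq:drift}
|\rho_{k+1}-\rho_k|\le\theta_k\rho_k .
\end{equation}
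Suppose this holds for all earlier iterations. Then $\frac{13}{16}\rho\le\rho_k\le\frac54\rho$. Thus $x_k$ is the exact visitation measure of $\pi_k$ from $\rho_k$, and Section~\ref{sec:sens} applies with $\rho_k$ in place of $\rho$. In particular, $\|x_k\|_1\le2H$ and the state marginals of $x_k$ are at least $1/(2n)$.

By \eqref{eq:product}, a product with $M$ has $\ell_1$ error at most $4H\varsigma_k$, and a product with $M^T$ has $\ell_1$ error at most $2nN\varsigma_k$. So Lemma~\ref{lem:consistent} applies with $\beta=N^2H\varsigma_k$, and
\[
\zeta:=32N\|E\|_2\le\theta_k/(NH).
\]
Since $\|E\|_2\le1/n$, the matrix $M+E$ satisfies \eqref{eq:sv} with $C_0=15$. Proposition~\ref{prop:level} therefore bounds the number of evaluations. Its output is a $\frac12$-solution for $(M+E,\tilde g,\tau_k)$. Removing $E$ changes $\Psi$ by at most $2\zeta\le\frac12$, so the output is also a $1$-solution for $(M,\tilde g,\tau_k)$.

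Lemma~\ref{lem:sol} for $M+E$ shows that
\begin{equation}\label{eq:ratio}
x_{k+1}/x_k=\bar u/4+Jv,\qquad v:=\one-(M+E)^T\bar u/4\ge\one/4 .
\end{equation}
Hence $x_{k+1}>0$ and $g(x_{k+1}/x_k)\ge g(\bar u)/4>-\infty$, so $\pi_{k+1}$ is feasible. Moreover, $M^T(x_{k+1}/x_k)=\one-E^T\bar u/4$. By \eqref{eq:ident}, $\|\rho_{k+1}-\rho_k\|_1\le H\zeta\le\theta_k/N$. Since $\rho_k\ge\one/N$, this proves \eqref{eq:drift}.

Now define $e_k$, $\kappa_k$ and $\lambda_k$ with $\rho_k$ as the initial measure. On the set $\|u\|_1\le32N$, the functions $\hat g$ and $g$ differ by at most $128NH\varsigma_k\le\tau_k/8$. So $g\le\tilde g\le g+\tau_k/4$ there. We apply Lemma~\ref{lem:sol} for $(M,\tilde g,\tau_k)$ to the test vector from the proof of Lemma~\ref{lem:step}. By \eqref{eq:pdl}, $g(x_{k+1}/x_k)=\langle\rho_{k+1},V^{\pi_k}-V^{\pi_{k+1}}\rangle$. Together with \eqref{eq:drift} and \eqref{eq:ratio}, this yields
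\begin{align*}
\kappa_{k+1}&\le(1+\theta_k)\max\{16N,\kappa_k/2\},\\
e_{k+1}&\le(1+\theta_k)e_k-\tfrac1{16}\max\{0,\lambda_ke_k-3\tau_k\}+\tfrac1{16}\tau_k .
\end{align*}
We have $\kappa_0\le4NH$ and $\prod_k(1+\theta_k)\le2$. Hence $\kappa_k\le32N$ and $\lambda_k=1$ for $k\ge k_0$.

It follows that iteration $k$ multiplies $e_k+\tau_k$ by at most $1+2\theta_k$ when $k<k_0$, and by at most $\frac{15}{16}(1+2\theta_k)$ when $k\ge k_0$. Finally, $\prod_k(1+2\theta_k)\le\exp(1/4)$, and the change from $\rho_k$ and $\rho_0$ back to $\rho$ costs a factor of at most $\frac{16}{13}\cdot\frac{17}{16}$. The product of these factors is less than $2$.
\end{proof}

An $\epsilon$-solution is reached after logarithmically many iterations. The required precision is therefore inverse polynomial in $N$, $H$, $1/\epsilon$ and the initial gap. For random estimates, let $T$ be the resulting bound on the number of evaluations. If each estimate in iteration $k$ has conditional mean squared $\ell_\infty$ error at most $\alpha\varsigma_k^2/T$, then Markov's inequality and a union bound show that the method succeeds with probability at least $1-\alpha$.

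\section{Efficient Solution of the Subproblems}\label{sec:sub}
In this section we prove Proposition~\ref{prop:level}. The only property of $M$ that we use is \eqref{eq:sv}.

\subsection{A level method with a low-rank model}
For $z=(u,y)\in Z$, let
\[
w(z):=\big(\tfrac{u}{32N},\,y\big)+\tfrac1{N+n}\one,\qquad
\phi(z):=\textstyle\sum_iw_i(z)\log[(N+n)w_i(z)].
\]
Then $\|w(z)\|_1\le3$ and $0\le\phi\le\Omega:=3\log(N+n+1)$ on $Z$. Let $W(z,z'):=\phi(z')-\phi(z)-\langle\nabla\phi(z),z'-z\rangle$ be the Bregman distance of $\phi$. The inequality $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$ gives
\begin{equation}\label{eq:hell}
\big\|\sqrt{w(z')}-\sqrt{w(z)}\big\|_2^2\le W(z,z').
\end{equation}

The method keeps a set $Z_t$ of points that refute all earlier trial solutions, the minimizer $z_t=(u_t,y_t)$ of $\phi$ on $Z_t$, and a known approximation $M_t$ of $M$. Write $R_t:=M-M_t$, and define $\Psi_t$ as in \eqref{eq:Psi} with $L$ replaced by
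\[
L_t(u,y):=L(u,y)-(u-u_t)^TR_t(y-y_t).
\]
The term $u^TMy$ cancels in this expression. So $\Psi_t$ is known once $My_t$ and $M^Tu_t$ are known.

\begin{algorithm}[H]
\caption{The level method for the subproblem}\label{alg:level}
\begin{algorithmic}
\State {\bf Input:} $g$, $\tau$ and the radius $\delta=1/(100\,\Omega\sqrt N)$.
\State Set $Z_0=Z$, $z_0=\argmin_Z\phi$ and $M_0=0$. Compute $My_0$ and $M^Tu_0$.
\For{$t=0,1,\ldots$}
\State Let $Z_t^\delta=\{z\in Z:W(z_t,z)\le\delta\}$.
\State Find $\tilde z_t=(\tilde u_t,\tilde y_t)\in Z_t^\delta$ such that $\Psi_t(\tilde z_t,z)\le0$ for all $z\in Z_t^\delta$.
\State Compute $M\tilde y_t$ and $M^T\tilde u_t$. Set $Z_{t+1}=\{z\in Z_t:\Psi(\tilde z_t,z)\ge\frac12\}$.
\If{$Z_{t+1}=\emptyset$}
\State Find convex weights $\alpha_0,\ldots,\alpha_t$ with $\max_{z\in Z}\sum_i\alpha_i\Psi(\tilde z_i,z)\le\frac12$.
\State \Return $\bar z=\sum_i\alpha_i\tilde z_i$.
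\EndIf
\State Set $z_{t+1}=\argmin_{Z_{t+1}}\phi$. Compute $My_{t+1}$ and $M^Tu_{t+1}$.
\If{$z_{t+1}\notin Z_t^\delta$}
\State Set $M_{t+1}=M_t$. \Comment{long step}
\Else
\State Of $(\tilde u_t-u_t,\,y_{t+1}-y_t)$ and $(u_{t+1}-u_t,\,\tilde y_t-y_t)$, let $(a,b)$ have the larger $|a^TR_tb|$.
\State Set $M_{t+1}=M_t+(R_tb)(a^TR_t)/(a^TR_tb)$. \Comment{pivot step}
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

We first check that every step can be carried out.

\begin{lemma}\label{lem:defined}
Algorithm~\ref{alg:level} is well defined and uses at most four products per iteration. In every pivot step, $|a^TR_tb|\ge\frac14$. If the algorithm stops, then $\bar z$ is a $\frac12$-solution and $M^T\bar u$ is known.
\end{lemma}

\begin{proof}
The function $\Psi_t$ has the same convexity and semicontinuity properties as $\Psi$, and $\Psi_t(z,z)=0$. Its max-min value on $Z_t^\delta\times Z_t^\delta$ is therefore at most $0$, and $\tilde z_t$ exists by Sion's theorem.

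If $Z_{t+1}$ is empty, then $\min_{i\le t}\Psi(\tilde z_i,z)<\frac12$ for all $z\in Z$. Sion's theorem then provides the weights $\alpha_i$, and convexity gives $\Psi(\bar z,z)\le\frac12$ on $Z$.

In a pivot step, $z_{t+1}$ lies in both $Z_{t+1}$ and $Z_t^\delta$. Hence
\[
\tfrac12\le\Psi(\tilde z_t,z_{t+1})-\Psi_t(\tilde z_t,z_{t+1})
=(\tilde u_t-u_t)^TR_t(y_{t+1}-y_t)-(u_{t+1}-u_t)^TR_t(\tilde y_t-y_t),
\]
which gives $|a^TR_tb|\ge\frac14$. The vectors $Mb$, $M^Ta$ and $M^T\bar u$ are linear combinations of products already computed.
\end{proof}

\subsection{Convergence of the level method}
Suppose that iterations $0,\ldots,K-1$ are completed without stopping, where $K\ge1$. For $r\le t\le K$, the point $z_t$ lies in the convex set $Z_r$, on which $z_r$ minimizes $\phi$. The optimality condition of $z_r$ gives
\begin{equation}\label{eq:pyth}
W(z_r,z_t)\le\phi(z_t)-\phi(z_r).
\end{equation}
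In particular, there are at most $\Omega/\delta$ long steps.

To count the pivot steps we need one weighting of rows and columns that serves all iterations. Let $\bar w$ be the entrywise maximum of the vectors $w(z_t)$, $t\le K$, and $w(\tilde z_t)$, $t<K$.

\begin{lemma}\label{lem:envelope}
We have $\|\bar w\|_1\le3\,[3+(1+\log_2K)^2\,\Omega+K\delta]$.
\end{lemma}

\begin{proof}
Put $v_t:=\sqrt{w(z_t)}$. For $0\le l\le\log_2K$, let $d_l$ be the entrywise maximum of $|v_{(r+1)2^l}-v_{r2^l}|$ over all $r\ge0$ with $(r+1)2^l\le K$. By \eqref{eq:hell} and \eqref{eq:pyth},
\[
\|d_l\|_2^2\le\textstyle\sum_r[\phi(z_{(r+1)2^l})-\phi(z_{r2^l})]\le\Omega .
\]
The binary expansion of $t$ writes $v_t-v_0$ as a sum with at most one such increment for each $l$. Hence $v_t\le v_0+\sum_ld_l$.

Let $\tilde d$ be the entrywise maximum of $|\sqrt{w(\tilde z_t)}-v_t|$ over $t<K$. Since $\tilde z_t\in Z_t^\delta$, we have $\|\tilde d\|_2^2\le K\delta$. Now $\sqrt{\bar w}\le v_0+\sum_ld_l+\tilde d$, and so
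\[
\|\sqrt{\bar w}\|_2\le\sqrt3+(1+\log_2K)\sqrt\Omega+\sqrt{K\delta}.
\]
Squaring gives the result.
\end{proof}

Each pivot step contributes a factor of at least $\frac14$ to a determinant, while \eqref{eq:sv} forces determinants of large order to be very small. This limits the number of such steps.

\begin{lemma}\label{lem:pivots}
The number $F$ of pivot steps is at most $11000\,N\delta\,\|\bar w\|_1$.
\end{lemma}

\begin{proof}
Assume $F\ge1$. Let $(a_i,b_i)$ be the pair chosen in the $i$-th pivot step, and let $R^{(i)}$ be the residual matrix at that step, so that $R^{(1)}=M$. Put $A:=[a_1,\ldots,a_F]$ and $C:=[b_1,\ldots,b_F]$. The update of $M_t$ turns $A^TR^{(i)}C$ into $A^TR^{(i+1)}C$ by one step of Gaussian elimination at the entry $(i,i)$. By Lemma~\ref{lem:defined},
\begin{equation}\label{eq:detlow}
|\det(A^TMC)|=\textstyle\prod_{i=1}^F|a_i^TR^{(i)}b_i|\ge4^{-F}.
\end{equation}
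In particular, $F\le n$.

Split $\bar w=(p,q)$ with $p\in\bbr^N$ and $q\in\bbr^n$. Then $A^TMC=\hat A^TX\hat C$, where $X:=\Diag(\sqrt p)M\Diag(\sqrt q)$, and $\hat A$ and $\hat C$ have the columns $a_i/\sqrt p$ and $b_i/\sqrt q$. For positive vectors $w,w'\le\bar w$ we have $|w'-w|/\sqrt{\bar w}\le2|\sqrt{w'}-\sqrt w|$. In a pivot step, both $\tilde z_t$ and $z_{t+1}$ lie in $Z_t^\delta$. So \eqref{eq:hell} gives
\[
\|a_i/\sqrt p\|_2\le64N\sqrt\delta,\qquad\|b_i/\sqrt q\|_2\le2\sqrt\delta .
\]
Take thin QR factorizations of $\hat A$ and $\hat C$. The determinant of each triangular factor is bounded in absolute value by the product of the column norms. Multiplying $X$ by the orthonormal factors does not increase its singular values. Using \eqref{eq:sv} with $C_0=15$, the bound $\sqrt{\|p\|_1\|q\|_1}\le\|\bar w\|_1/2$, and $F!\ge(F/\mathrm e)^F$, we obtain
\[
|\det(A^TMC)|\le(128N\delta)^F\prod_{i=1}^F\sigma_i(X)\le\Big(\frac{960\,\mathrm e\,N\delta\,\|\bar w\|_1}{F}\Big)^F .
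\]
Comparison with \eqref{eq:detlow} gives $F\le3840\,\mathrm e\,N\delta\|\bar w\|_1$, which implies the claim.
\end{proof}

It remains to add up the two kinds of steps.

\begin{proof}[Proof of Proposition~\ref{prop:level}]
By \eqref{eq:pyth} and Lemmas~\ref{lem:envelope} and~\ref{lem:pivots},
\[
K\le\Omega/\delta+33000\,N\delta\,[3+(1+\log_2K)^2\Omega]+33000\,N\delta^2K .
\]
Since $\Omega\ge3$, the choice of $\delta$ gives $33000N\delta^2=3.3/\Omega^2\le\frac12$. Therefore
\[
K\le\sqrt N\,\big[200\,\Omega^2+660+660(1+\log_2K)^2\big].
\]
This inequality forces $\log K=\cO(\log N)$, and then $K=\cO(\sqrt N\log^2N)$. So the algorithm stops within this many iterations, and Lemma~\ref{lem:defined} completes the proof.
\end{proof}

\section{Concluding Remarks}\label{sec:concl}
We have shown that RL problems with general convex regularizers can be solved at a linear rate that does not depend on the discount factor, using $\tilde\cO(\sqrt{|\cS||\cA|})$ evaluations for each digit of accuracy. The same count holds with noisy evaluations. Two facts make this possible. A policy that covers the optimal one reduces the problem to a matrix game of accuracy about $1/N$, and the matrix of that game is close to low rank under every weighting.

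Three questions remain open. We have no matching lower bound, and we do not know whether $\sqrt{|\cS||\cA|}$ can be lowered to $\sqrt{|\cS|}$, as it can for interior point methods. We also do not know whether action-value queries alone are enough. Finally, it would be useful to reach the same count with updates that separate over the states, as those of PMD do.

\renewcommand\refname{Reference}
\end{document}
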